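\documentclass[review,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Sharp unimodality bound for Ranked Nodes Method with varying numbers of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the shape of the conditional probability distributions that the ranked nodes method (RNM) generates for Bayesian networks. It is known that the two most probable states of a child node are consecutive when all the nodes have equally many states. Here, the whole distribution is proved to be strictly unimodal whenever the child has at most twice as many states as the parent with the fewest states. The result holds for any number of parents, any variance parameter, any nonexpansive weight expression, and the sample sizes $s=3$ and $s\geq5$. For $s=4$, it is proved with the factor $3/2$. The factor 2 is optimal for $s=3$ and for the default $s=5$: with one more child state, the two most probable states need not be consecutive.
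\end{abstract}

\end{frontmatter}

\section{Introduction}

In a Bayesian network, the dependence of a child node on its parent nodes is described by a conditional probability table (CPT). When data are scarce, the CPT must be obtained from a domain expert, and it is usually too large to be assessed entry by entry. The ranked nodes method (RNM) of Fenton \textit{et al.} \cite{fenton} addresses this problem for nodes with ordinal scales. It generates the CPT from a weight expression, weights, and a variance parameter.

The theoretical basis of RNM is studied in \cite{lv2020}. Its use with continuous quantities is treated in \cite{lv2016}, \cite{lv2022dss}, and guidance for constructing CPTs with it is developed in \cite{lv2022ijgs}. A recent case study with an overview of the literature is found in \cite{perkusich}.

Each distribution generated with RNM is a discretized mixture of truncated normal distributions, so it is not automatically unimodal. The closest earlier result on this question is due to Laitila and Virtanen \cite[Proposition 1]{lv2021}. They prove that the two most probable states of the child node are consecutive if all the nodes have the same number of states and one of the four standard weight expressions is used. They name varying numbers of states as a topic for future research. No later solution of that problem appears to be available.

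The proof in \cite{lv2021} uses the fact that all the mean parameters of the mixture lie within the width of one child state. The components can then be compared one at a time. This fails as soon as the child has more states than some parent. The components may then peak in three different states, and one has to show that enough of them peak in the middle one. In this paper, that is done with an isoperimetric inequality on the cube.

Section \ref{sec:rnm} recalls how RNM generates probabilities. In Section \ref{sec:main}, strict unimodality is proved for a child with up to twice as many states as the parent with the fewest states, for the sample sizes $s=3$ and $s\geq5$. Smaller factors are obtained for $s=2$ and $s=4$. Section \ref{sec:sharp} shows that the bound cannot be raised by a single state for $s=3$ or $s=5$. These are the smallest and the default sample size of the AgenaRisk software \cite{lv2021}. Section \ref{sec:concl} concludes the paper.

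\section{Ranked Nodes Method}\label{sec:rnm}

Let the parent nodes $X_1,\ldots,X_n$ have $m_1,\ldots,m_n\geq2$ states, let $m_0=\min_i m_i$, and let the child node $X_C$ have $m$ states. The states of each node are identified with consecutive subintervals of $[0,1]$ of equal width, called state intervals.

Fix a state of each parent. From each of these state intervals, $s\geq2$ equidistant sample points are taken, the endpoints included. Let $z=(z_1,\ldots,z_n)$ be uniformly distributed on the $s^n$ combinations of sample points. The weight expression $f:[0,1]^n\to[0,1]$ gives the mean parameter $f(z)$. The generated probability $P_j$ of the $j$th child state is the average over $z$ of the mass that $N(f(z),\sigma^2)$, truncated to $[0,1]$, assigns to $[\frac{j-1}{m},\frac jm]$.

The standard weight expressions are
\begin{align*}
\mathrm{WMEAN}(z)&=\textstyle\sum_i w_iz_i, && w_i\geq0,\ \textstyle\sum_i w_i=1,\\
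\mathrm{WMIN}(z)&=\min_i\frac{w_iz_i+\sum_{j\neq i}z_j}{w_i+n-1}, && w_i\geq1,\\
\mathrm{WMAX}(z)&=\max_i\frac{w_iz_i+\sum_{j\neq i}z_j}{w_i+n-1}, && w_i\geq1,\\
\mathrm{MIXMINMAX}(z)&=w\min_i z_i+(1-w)\max_i z_i, && 0\leq w\leq1.
\end{align*}
Each of them is nondecreasing in every argument and increases by $t$ when $t$ is added to all the arguments. Hence, each is \emph{nonexpansive}, i.e.,
\begin{equation}\label{eq:nonexp}
|f(z)-f(z')|\leq\max_i|z_i-z_i'|.
\end{equation}
No other property of $f$ is used in Section \ref{sec:main}.

In what follows, the scale is multiplied by $m$, so that the child states have unit width. Let $\tau=m\sigma$ and let $Z\sim N(0,\tau^2)$ have the density $\varphi$. Define
\begin{equation*}
T(u)=P(Z>u),\qquad \chi(u)=1-2T(u),\qquad k=T(1),\qquad C=1-2k,
\end{equation*}
and
\begin{align}
\psi(u)&=P(u+Z\in[0,1])-P(u+Z\in[-1,0])=\chi(u)-T(1-u)+T(1+u),\label{eq:psi}\\
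D(u)&=\frac{\psi(u)}{P(u+Z\geq-1)}.\label{eq:D}
\end{align}
The function $\chi$ is odd and strictly increasing. The function $\psi$ is odd, and it is positive for $u>0$ because $\psi(u)=\int_0^1[\varphi(x-u)-\varphi(x+u)]\,dx$. The positive and negative parts of a function $g$ are denoted by $g^+$ and $g^-$.

\section{Unimodality of probability distributions generated with RNM}\label{sec:main}

This section establishes the main result of the paper.

\begin{proposition}\label{prop1}
Let a distribution $(P_1,\ldots,P_m)$ be generated with RNM for any states of the parent nodes, using any nonexpansive weight expression, any $\sigma^2>0$, and a sample size $s\geq2$. Suppose that
\begin{equation}\label{eq:cond}
m\leq\kappa_s m_0,\qquad
\kappa_s=\begin{cases}2&\text{if } s=3 \text{ or } s\geq5,\\ 3/2&\text{if } s=4,\\ 1&\text{if } s=2.\end{cases}
\end{equation}
Then,
\begin{equation}\label{eq:main}
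P_j>\min\{P_{j-1},P_{j+1}\}\qquad\text{for all } j=2,\ldots,m-1.
\end{equation}
\end{proposition}

By Eq. \eqref{eq:main}, $P_j\leq P_{j-1}$ implies $P_{j+1}<P_j$. Thus, the distribution is strictly unimodal in the sense that
\[
P_1<\cdots<P_{j^*}\geq P_{j^*+1}>\cdots>P_m
\]
for some $j^*$. In particular, the $l$ most probable states are consecutive for every $l$, however ties are broken. Proposition 1 of \cite{lv2021} is the special case with $l=2$, $m_1=\cdots=m_n=m$, $s\geq3$, and a standard weight expression.

Three lemmas precede the proof. For functions with values in $\{-1,0,1\}$, the first one follows from the cross-ratio inequality of Lov\'asz \cite{lovasz}. Here, intermediate values are needed too. They are handled with the localization method of Lov\'asz and Simonovits \cite{ls}, in the following form due to Fradelizi and Gu\'edon \cite{fg}.

\begin{quote}
Let $K\subset\mathbb R^n$ be compact and convex, and let $F_1,F_2$ be continuous on $K$. Consider the log-concave probability measures $\nu$ on $K$ with $\int F_1\,d\nu\geq0$. If there are any, the maximum of $\int F_2\,d\nu$ among them is attained by a point mass or by a measure with a log-affine density on a line segment in $K$.
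\end{quote}

\begin{lemma}\label{lem:cube}
Let $g:[0,1]^n\to[-1,1]$ be a Borel function such that $|g(\xi)-g(\xi')|\leq1$ whenever $\max_i|\xi_i-\xi_i'|\leq1/3$. Let $L=\int g^-d\xi$, $H=\int g^+d\xi$, and $M=1-L-H$. Then, $M\geq3LH$.
\end{lemma}

\begin{proof}
The claim is equivalent to
\begin{equation}\label{eq:conic}
L+H+3LH\leq1.
\end{equation}
The left-hand side increases with $L$ and $H$, so they may be replaced with upper bounds at any stage.

\textbf{Reduction to a segment.}
Extend $g$ to $\mathbb R^n$ through the coordinatewise projection onto the cube, and average it over the translations in $[-\varepsilon,\varepsilon]^n$. The result is continuous, satisfies the assumptions, and tends to $g$ in $L^1([0,1]^n)$ as $\varepsilon\to0$. Hence, $g$ may be assumed continuous.

Apply the localization theorem with $F_1=g^--L$ and $F_2=g^+$. It gives a point mass or a log-affine measure $\nu$ on a segment such that $\int g^-d\nu\geq L$ and $\int g^+d\nu\geq H$. For a point mass, Eq. \eqref{eq:conic} is trivial. Otherwise, parametrize the segment affinely by $t\in[0,3]$. The density of $\nu$ is then proportional to $r^t$ for some $r>0$.

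Call a Borel function $g:[0,3]\to[-1,1]$ \emph{admissible} if $|g(t)-g(t')|\leq1$ whenever $|t-t'|\leq1$. It remains to prove Eq. \eqref{eq:conic} for all admissible $g$, where now $L=\int g^-d\nu$ and $H=\int g^+d\nu$.

\textbf{Functions attaining both $-1$ and $1$.}
Let $N=1+r+r^2\geq3r$. For $i=1,2,3$, the interval $I_i=[i-1,i]$ has the mass $r^{i-1}/N$, and the conditional measures on these intervals are translates of each other. Let $l_i$ and $h_i$ be the conditional means of $g^-$ and $g^+$ on $I_i$. Since $g^-(t)+g^+(t')\leq1$ for $|t-t'|\leq1$,
\begin{equation}\label{eq:thirds}
l_i+h_j\leq1\quad\text{if }|i-j|\leq1,\qquad\qquad \sqrt{l_3}+\sqrt{h_3}\leq1.
\end{equation}
To see the latter inequality, let $\gamma=\sup_{I_3}g^-$ and $\pi=\nu(g<0\mid I_3)$. Then, $l_3\leq\gamma\pi$ and $h_3\leq(1-\gamma)(1-\pi)$, and the Cauchy--Schwarz inequality applies.

The values $-1$ and $1$ cannot occur in the same $I_i$. After reversing the segment and changing the sign of $g$ if necessary, $-1$ is attained in $I_1$. Thus, $h_1=0$.

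Suppose first that $1$ is attained in $I_3$, so that $l_3=0$. By Eq. \eqref{eq:thirds}, $L$ and $H$ may be replaced with
\[
L=\frac{1-h_2+rl_2}{N},\qquad H=\frac{rh_2+r^2(1-l_2)}{N}.
\]
These satisfy $N(rL+H)=r(r+1)$. With $M=1-L-H$, it follows that $r^3L+H=r(r+1)M$. Therefore,
\[
M=\frac{N(r^3L+H)(rL+H)}{r^2(r+1)^2}
=\frac{N\left[(r^2L-H)^2+r(r+1)^2LH\right]}{r^2(r+1)^2}\geq3LH.
\]

Suppose then that $1$ is attained in $I_2$, so that $l_2=0$. Write $h=h_2$, $\theta=\sqrt{l_3}$, and $\bar\theta=1-\theta$. By Eq. \eqref{eq:thirds}, $h\leq1-\theta^2=\bar\theta(2\theta+\bar\theta)$, and one may take
\[
NL=1-h+r^2\theta^2,\qquad NH=rh+r^2\bar\theta^2,\qquad NM=h+r(1-h)+2r^2\theta\bar\theta.
\]
Since $3r\leq N$, $r+r^2\leq N$, and $2\theta^2+3\theta\bar\theta\leq2$, one obtains
\begin{align*}
3N^2LH&=3(1-h)(rh+r^2\bar\theta^2)+3r^3\theta^2h+3r^4\theta^2\bar\theta^2\\
&\leq3r[h+r(1-h)]+r^2\theta\bar\theta\left[6r\theta^2+3(r+r^2)\theta\bar\theta\right]\\
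&\leq N[h+r(1-h)]+Nr^2\theta\bar\theta\,(2\theta^2+3\theta\bar\theta)\leq N^2M.
\end{align*}

\textbf{General admissible functions.}
For $0<v<1$, let $A_v=\{g<-v\}$ and $B_v=\{g>1-v\}$. Every point of $A_v$ is at a distance greater than 1 from every point of $B_v$. Hence, $g_v=\mathbf 1_{B_v}-\mathbf 1_{A_v}$ is admissible. Moreover,
\[
(L,H)=\int_0^1\big(\nu(A_v),\nu(B_v)\big)\,dv.
\]
By Carath\'eodory's theorem, $(L,H)$ lies in a possibly degenerate triangle with vertices of the form $(\nu(A_v),\nu(B_v))$. After moving in the direction $(1,1)$ to an edge of the triangle, it may be assumed that
\[
(L,H)=\lambda\big(\nu(A_v),\nu(B_v)\big)+(1-\lambda)\big(\nu(A_{v'}),\nu(B_{v'})\big)
\]
with $v\leq v'$ and $\lambda\in[0,1]$. Here, $A_{v'}\subset A_v$, $B_v\subset B_{v'}$, and $A_v\cap B_{v'}=\emptyset$. Thus, $L$ and $H$ are the integrals of the negative and positive parts of the admissible function $\lambda g_v+(1-\lambda)g_{v'}$. If $A_{v'}$ and $B_v$ are both nonempty, this function attains $-1$ and $1$, and the previous case applies.

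By symmetry, it remains to consider $A_{v'}=\emptyset$. Let $l=\nu(A_v)$, so that $L=\lambda l$ and $\nu(B_{v'})\leq1-l$. Equation \eqref{eq:conic} holds for $g_v$, either by the previous case or because one of $A_v$ and $B_v$ is empty. It gives $\nu(B_v)\leq(1-l)/(1+3l)$, whereby $H\leq(1-l)(1+3l-3L)/(1+3l)$. As $L\leq l$, it follows that
\begin{align*}
(1+3l)(1-L-H-3LH)&\geq(1+3l)(1-L)-(1-l)(1+3l-3L)(1+3L)\\
&=(l-L)\left[1+3l-9L(1-l)\right]\\
&\geq(l-L)(1-3l)^2\geq0.\qedhere
\end{align*}
\end{proof}

The second lemma controls the effect of truncation. It uses the theorem of Sampford \cite{sampford} that the normal hazard rate $R=\varphi/T$ is convex on $\mathbb R$.

\begin{lemma}\label{lem:tail}
For any $\tau>0$ and $v\in[0,1]$,
\begin{equation}\label{eq:tail}
T(1+v)\leq2kT(v),\qquad k\leq2T(v)T(1-v),\qquad D(-v)\geq-C\chi(v).
\end{equation}
\end{lemma}

\begin{proof}
The function $\log[(1-T(u))/T(u)]$ vanishes at $u=0$. Its derivative $R(u)+R(-u)$ is even and convex, and so nondecreasing for $u\geq0$. The function is therefore convex and superadditive on $[0,\infty)$. For $v,v'\geq0$, this gives
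\[
\frac1{T(v+v')}\geq1+\frac{(1-T(v))(1-T(v'))}{T(v)T(v')}=\frac{1+\chi(v)\chi(v')}{2T(v)T(v')}.
\]
The choices $v'=1$ and $v'=1-v$ yield the first two inequalities. With $v'=1-v$, it also follows from Eq. \eqref{eq:psi} that
\begin{align*}
\chi(v)(1-T(v'))-\psi(v)&=2T(v)T(v')-T(1+v)\\
&\geq k[1+\chi(v)\chi(v')]-k[1-\chi(v)]=2k\chi(v)(1-T(v')).
\end{align*}
As $D(-v)=-\psi(v)/(1-T(v'))$, this is the third inequality.
\end{proof}

The third lemma connects $D$ to the quantities of Lemma \ref{lem:cube}. For $c\in(0,1)$ and $d=1-c$, let
\begin{equation*}
\Lambda_c(u)=\frac{1}{\chi(c)+\chi(d)}\times
\begin{cases}\chi(u)-\chi(c)&\text{if } c-1\leq u\leq c,\\ \chi(u-1)+\chi(d)&\text{if } c\leq u\leq c+1.\end{cases}
\end{equation*}
This function increases from $-1$ to $1$, vanishes at $c$, and satisfies $\Lambda_c(u+1)=\Lambda_c(u)+1$ for $u\in[c-1,c]$. Together with the oddness of $\chi$, these facts give
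\begin{equation}\label{eq:Lambda}
|u-u'|\leq1\ \Rightarrow\ |\Lambda_c(u)-\Lambda_c(u')|\leq1,\qquad\qquad \Lambda_d(1-u)=-\Lambda_c(u).
\end{equation}

\begin{lemma}\label{lem:chord}
Let $e(v)=CT(v)-T(1+v)$. For any $\tau>0$, $c\in(0,1)$, and $u\in[c-1,c+1]$,
\begin{equation}\label{eq:chord}
D(u)\geq-C\chi(1-c)\,\Lambda_c^-(u)+\psi(c)\big(1-|\Lambda_c(u)|\big)+e(c)\,\Lambda_c^+(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $p=\exp(-1/(2\tau^2))$. Since $\varphi(1+x)\leq p\varphi(x)$ for $x\geq0$, it holds that $2k\leq p$.

Consider first $u\in[c-1,c]$. Let $\tilde D(u)=C\chi(u)$ for $u\leq0$ and $\tilde D(u)=\psi(u)$ for $u\geq0$. By Lemma \ref{lem:tail} and Eq. \eqref{eq:D}, $D\geq\tilde D$. The slope of $\tilde D$ with respect to $\chi(u)$ equals $C$ for $u<0$. For $u>0$, it equals
\[
\frac{\psi'(u)}{\chi'(u)}=1-p\cosh(u/\tau^2),
\]
which is decreasing and at most $1-p\leq C$. Thus, $\tilde D$ is a concave function of $\chi(u)$ and thereby of $\Lambda_c(u)\in[-1,0]$. It lies above the chord joining its end values $-C\chi(1-c)$ and $\psi(c)$. This is Eq. \eqref{eq:chord}.

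Consider then $u=1+x$ with $x\in[c-1,c]$. Here, $D(u)\geq\psi(1+x)$. The ratio $\omega=\varphi(1+x)/\varphi(x)=p^{2x+1}$ decreases with $x$ and is at most $1/p$. Moreover,
\[
\frac{\psi'(1+x)}{\chi'(x)}=\omega-\frac12-\frac{p^2\omega^2}{2},
\]
which increases with $\omega$ for $\omega\leq1/p^2$. Hence, $\psi(1+x)$ is a concave function of $\chi(x)$ and thereby of $\Lambda_c(u)\in[0,1]$. Its end values are $\psi(c)$ and
\[
\psi(1+c)=T(c)-2T(1+c)+T(2+c)\geq e(c),
\]
where Eq. \eqref{eq:tail} is used. Comparison with the chord again gives Eq. \eqref{eq:chord}.
\end{proof}

\textbf{Proof of Proposition \ref{prop1}}

Fix $j\in\{2,\ldots,m-1\}$ and shift the scale so that the $j$th state becomes $[0,1]$. The whole scale becomes an interval $J\supset[-1,2]$, and the mean parameter becomes $U=mf(z)-(j-1)$. With $A(u)=P(u+Z\in J)$,
\begin{equation}\label{eq:diff}
P_j-P_{j-1}=E\left[\frac{\psi(U)}{A(U)}\right],\qquad P_j-P_{j+1}=E\left[\frac{\psi(1-U)}{A(U)}\right].
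\end{equation}
Suppose, contrary to the claim, that both differences are nonpositive.

By Eq. \eqref{eq:nonexp}, the values of $U$ differ by at most $m/m_0\leq2$. Thus, $U\in[c-1,c+1]$ for some $c\in\mathbb R$. If $c\geq1$, then $U\geq0$. The first difference is then nonpositive only if $U\equiv0$, in which case the second one is positive. The case $c\leq0$ is excluded symmetrically. Hence, $0<c<1$. Let $d=1-c$.

\textbf{Large variance.}
Let $\tau>1$. The generated probabilities are the integrals of $G(x)=E[\varphi(x-U)/A(U)]$ over the state intervals. A well-known identity for normal mixtures, see, e.g., \cite{pw}, gives $(\log G)''(x)=(V_x-\tau^2)/\tau^4$. Here, $V_x$ is the variance of $U$ after its distribution is reweighted by $\varphi(x-U)/A(U)$. Since $U$ lies in an interval of length 2, $V_x\leq1$, and $\log G$ is strictly concave. Therefore, $G(x+1)/G(x)$ is strictly decreasing, and
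\[
P_{j+1}/P_j<G(1)/G(0)<P_j/P_{j-1}.
\]
This contradicts $P_j\leq\min\{P_{j-1},P_{j+1}\}$. From now on, $\tau\leq1$, whereby $k<0.159<1/6$.

\textbf{Reduction to one-sided truncation.}
Let $A_0(u)=P(u+Z\geq-1)$. For any interval $I$, the logarithmic derivative of $u\mapsto P(u+Z\in I)$ equals $E[Z\mid u+Z\in I]/\tau^2$, which is nondecreasing in both endpoints of $I$. A comparison of $[-1,\infty)$ with $J$ shows that $A_0/A$ is nondecreasing. As $\psi(u)$ has the sign of $u$,
\[
\frac{\psi(u)}{A(u)}\geq\frac{A_0(0)}{A(0)}\,D(u)\qquad\text{for all } u.
\]
The same argument applies after the reflection $u\mapsto1-u$, because $1-J\supset[-1,2]$. Hence, Eq. \eqref{eq:diff} implies
\begin{equation}\label{eq:ED}
E[D(U)]\leq0,\qquad E[D(1-U)]\leq0.
\end{equation}

\textbf{Application of the lemmas.}
Let $\xi$ be uniform on $[0,1]^n$, and number the sample points of each parent from $0$ to $s-1$ in increasing order. Then, $z_i$ can be realized as the sample point with the number $\min\{\lfloor s\xi_i\rfloor,s-1\}$. If each $\xi_i$ changes by at most $1/3$, each number changes by at most $\lceil s/3\rceil$. By Eq. \eqref{eq:nonexp}, $U$ then changes by at most
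\[
\frac{m}{m_0}\cdot\frac{\lceil s/3\rceil}{s-1}\leq1,
\]
because $\kappa_s=\min\{2,(s-1)/\lceil s/3\rceil\}$. By Eq. \eqref{eq:Lambda}, Lemma \ref{lem:cube} applies to $g=\Lambda_c(U)$. Let $L$, $M$, and $H$ be the corresponding quantities. Use Lemma \ref{lem:chord} for $U$ with the parameter $c$, and for $1-U$ with the parameter $d$. Then, Eqs. \eqref{eq:Lambda} and \eqref{eq:ED} give
\begin{align}
C\chi(d)L&\geq\psi(c)M+e(c)H,\label{eq:a}\\
C\chi(c)H&\geq\psi(d)M+e(d)L.\label{eq:b}
\end{align}

Three facts about the coefficients are needed. First, by Eq. \eqref{eq:tail},
\begin{equation}\label{eq:epos}
e(v)\geq(1-4k)T(v)>T(v)/3\qquad\text{for } v\in[0,1].
\end{equation}
Second, $e$ is decreasing on $[0,1]$, because $\varphi(1+v)/\varphi(v)\leq\exp(-1/2)<2/3<C$. Third, the number $q=1-T(c)-T(d)=(\chi(c)+\chi(d))/2$ satisfies
\begin{equation}\label{eq:q}
q=P(-c<Z<d)\geq P(0<Z<1)=\tfrac12-k>\tfrac13,
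\end{equation}
and
\begin{equation}\label{eq:S}
S_v:=\psi(v)+e(v)=q-2kT(v)\qquad\text{for } v\in\{c,d\}.
\end{equation}

All the coefficients in Eqs. \eqref{eq:a} and \eqref{eq:b} are positive and $L+M+H=1$, so $L,H>0$. Lemma \ref{lem:cube} implies
\begin{equation}\label{eq:harm}
M\geq\frac{2LH}{L+H}.
\end{equation}
Indeed, this follows from $M\geq3LH$ if $L+H\geq2/3$, and from $M>1/3>(L+H)/2$ otherwise. The inequalities \eqref{eq:a}, \eqref{eq:b}, and \eqref{eq:harm} are jointly invariant under the exchange of $(c,L)$ and $(d,H)$. It may thus be assumed that $\rho=L/H\geq1$. Then, $M\geq H$.

\textbf{Contradiction.}
By Eq. \eqref{eq:q}, the smaller of $T(c)$ and $T(d)$ is at most $(1-q)/2<q$. Hence,
\begin{equation}\label{eq:Smax}
S_{\max\{c,d\}}>Cq.
\end{equation}
Equation \eqref{eq:b} gives $C\chi(c)\geq S_d$. If $c\leq d$, then $\chi(c)\leq q$, which contradicts Eq. \eqref{eq:Smax}. Thus, $c>d$ and $\delta=T(d)-T(c)>0$. Now, Eqs. \eqref{eq:a} and \eqref{eq:Smax} give $C\chi(d)\rho\geq S_c>Cq$. Since $\chi(d)=q-\delta$,
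\begin{equation}\label{eq:rho}
\rho-\frac1\rho\geq2\left(1-\frac1\rho\right)>\frac{2\delta}{q}.
\end{equation}
Furthermore, $q\leq1-2T(c)$, so Eqs. \eqref{eq:tail} and \eqref{eq:epos} give
\[
kq\leq T(d)\cdot2T(c)\big(1-2T(c)\big)\leq T(d)/4<e(d).
\]
Together with $e(c)\leq e(d)$ and Eq. \eqref{eq:rho}, this shows that
\begin{equation}\label{eq:gain}
e(d)\rho-\frac{e(c)}{\rho}\geq e(d)\left(\rho-\frac1\rho\right)\geq2k\delta.
\end{equation}

Finally, let $y=(\rho-1)/(\rho+1)\geq0$. Then, $\rho=1+y+y\rho$ and $1/\rho=1-y-y/\rho$. By Eq. \eqref{eq:harm}, $M/L\geq1-y$ and $M/H\geq1+y$. Divide Eq. \eqref{eq:a} by $L$ and Eq. \eqref{eq:b} by $H$, and add the results. With Eqs. \eqref{eq:S} and \eqref{eq:gain}, one obtains
\begin{align*}
2Cq&\geq(1-y)\psi(c)+(1+y)\psi(d)+\frac{e(c)}{\rho}+e(d)\rho\\
&=(1-y)S_c+(1+y)S_d+y\left(e(d)\rho-\frac{e(c)}{\rho}\right)\\
&\geq2q-2k(1-q)-2ky\delta+2ky\delta\\
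&=2Cq+2k(3q-1).
\end{align*}
This contradicts Eq. \eqref{eq:q}, and Eq. \eqref{eq:main} follows. \qed

\section{Sharpness of bound on number of child states}\label{sec:sharp}

This section shows that the bound $m\leq2m_0$ is exact for every choice of the numbers of parent states.

\begin{proposition}\label{prop2}
Let $n\geq2$ and $m_1,\ldots,m_n\geq2$ be arbitrary.
\begin{itemize}
\item[(a)] Let $m=2m_0+1$. Consider either $s=3$ with any standard weight expression or $s=5$ with WMEAN. Then, there are weights, a variance parameter, and parent states for which the two most probable states of $X_C$ are not consecutive.
\item[(b)] Let $m\geq2m_0+2$ and $s=3$. Then, there are WMEAN weights, a variance parameter, and parent states for which $P_j<\min\{P_{j'},P_{j''}\}$ with some $j'<j<j''$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume that $m_1=m_0$, and use the scale $[0,m]$. When $\tau\to0$, each mean parameter gives its mass $s^{-n}$ to the state containing it. A mean parameter on the boundary of two states divides its mass equally between them.

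\textbf{Part (a) with $s=3$.}
Use WMEAN with $w_1=1$ and put $X_1$ in its lowest state. The mean parameters are $0$, $1+\eta$, and $2+2\eta$ with equal frequencies, where $\eta=1/(2m_0)\leq1/4$. The point $1+\eta$ is at the distance $\eta$ from the boundary of the first two states. Every other distance from a mean parameter to a boundary of two states is at least $2\eta$. As $\tau\to0$, $T(2\eta)=o(T(\eta))$, and so
\[
3(P_1,\ldots,P_m)=\big(1+T(\eta),\,1-T(\eta),\,1,\,0,\ldots,0\big)+o(T(\eta)).
\]
For a small fixed $\tau$, the two most probable states are the first and the third one.

If the other parents are put in their highest states, then $z_1\leq z_i$ for all $i$. MIXMINMAX with $w=1$ then gives the same distribution. WMIN with $w_2=\cdots=w_n=1$ gives it in the limit $w_1\to\infty$, so the strict inequalities persist for a large finite $w_1$. The case of WMAX follows by reflecting all the scales.

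\textbf{Part (a) with $s=5$.}
Move the origin to the center of the scale. As $m$ is odd, the state boundaries are then at half-integers. The sample points of $X_1$ have the spacing $h=1/2+\eta$, where now $\eta=1/(4m_0)\leq1/8$.

If $m_0$ is odd, take $w_1=1$ and the middle state of $X_1$. The mean parameters are $0,\pm h,\pm2h$. The probabilities of the three central states tend to $2/5$, $1/5$, and $2/5$.

If $m_0$ is even, take the state of $X_1$ with the sample points $-ih$, $i=0,\ldots,4$, and the highest state of $X_2$. The five sample points $\zeta$ of the latter lie in $[0,m/2]$, and at least three of them satisfy $\zeta\geq m/4$. Choose $w_1=1-\varepsilon$ and $w_2=\varepsilon$ with
\[
\frac{\eta}{h+m/4}<\varepsilon<\frac{\eta}{h+m/6}.
\]
The mean parameters are $-ih+\varepsilon(ih+\zeta)$. They decrease with $i$, and $0\leq\varepsilon(ih+\zeta)<3\eta$ for $i\leq3$. Hence, those with $i=3,4$ lie in $(-5/2,-3/2)$, those with $i=2$ in $(-3/2,-1/2)$, and those with $i=0$ in $(-1/2,1/2)$. Those with $i=1$ lie in $(-3/2,1/2)$, and at least three of them exceed $-1/2$. The limiting probabilities of these three consecutive states are therefore $10/25$, at most $7/25$, and at least $8/25$. The other limits are zero.

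\textbf{Part (b).}
The sample points of all the states of $X_1$ are $ih$, $i=0,\ldots,2m_0$, where $h=m/(2m_0)$. Since $\lfloor m_0h\rfloor\geq m_0+1$, some $i\in\{1,\ldots,m_0\}$ satisfies $\lfloor ih\rfloor\geq\lfloor(i-1)h\rfloor+2$. With $j=\lfloor ih\rfloor$,
\[
(i-1)h<j-1<j\leq ih\leq m/2.
\]
Take the state of $X_1$ that contains $(i-1)h$ and $ih$. Take also the highest state of $X_2$, whose sample points are at least $m/2$. Let $w_1=1-\varepsilon$ and $w_2=\varepsilon$ with a small $\varepsilon>0$. At most one of the nine mean parameters lies in $[j-1,j]$, and it can only equal $j$. Thus, the limit of $P_j$ is at most $1/18$. On each side of $[j-1,j]$, some mean parameter lies in the interior of a state, whose limiting probability is at least $1/9$.
\end{proof}

The failure does not require an unusually small variance. For example, let $m_1=3$, $m=7$, $s=5$, and $w_1=1$, with $X_1$ in its middle state. Take $\sigma^2=5\cdot10^{-4}$, the default lower bound in AgenaRisk \cite{lv2021}. To three decimals, WMEAN generates the distribution
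\[
(0.000,\ 0.003,\ 0.337,\ 0.319,\ 0.337,\ 0.003,\ 0.000).
\]
By Proposition \ref{prop1}, no choice of weights or variance produces such a dip with $s=5$ if the parents have three states and the child has at most six.

\section{Conclusion}\label{sec:concl}

This paper extended the result of \cite{lv2021} from the two most probable states to the whole distribution, from four weight expressions to all nonexpansive ones, and from equal to varying numbers of states. For $n\geq2$, Propositions \ref{prop1} and \ref{prop2} give an exact criterion. The generated distributions are unimodal for all weight expressions, weights, variance parameters, and sample sizes $s\in\{3,5,6,\ldots\}$ if and only if $m\leq2\min_i m_i$. The criterion can be checked when the scales of the nodes are designed, before any parameters are elicited.

The optimal factor is determined here for the individual sample sizes $s=3$ and $s=5$. It remains open whether the factor $3/2$ can be raised to 2 for $s=4$, and how far the factor 2 can be raised for a fixed $s\geq6$.

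\begin{thebibliography}{99}

\bibitem{fenton}
N.~Fenton, M.~Neil, J.~Caballero, Using ranked nodes to model qualitative judgments in Bayesian networks, IEEE Transactions on Knowledge and Data Engineering 19~(10) (2007) 1420--1432.

\bibitem{lv2020}
P.~Laitila, K.~Virtanen, On theoretical principle and practical applicability of ranked nodes method for constructing conditional probability tables of Bayesian networks, IEEE Transactions on Systems, Man, and Cybernetics: Systems 50~(5) (2020) 1943--1955.

\bibitem{lv2016}
P.~Laitila, K.~Virtanen, Improving construction of conditional probability tables for ranked nodes in Bayesian networks, IEEE Transactions on Knowledge and Data Engineering 28~(7) (2016) 1691--1705.

\bibitem{lv2022dss}
P.~Laitila, K.~Virtanen, Portraying probabilistic relationships of continuous nodes in Bayesian networks with ranked nodes method, Decision Support Systems 154 (2022) 113709.

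\bibitem{lv2022ijgs}
P.~Laitila, K.~Virtanen, Advancing construction of conditional probability tables of Bayesian networks with ranked nodes method, International Journal of General Systems (2022), doi:10.1080/03081079.2022.2086541.

\bibitem{perkusich}
M.~Perkusich, J.~Nunes, E.~Mendes, et al., Semi-automatic quantification of Bayesian networks for software decision support: Comparing WSA and RNM in a software R\&D organization, arXiv:2609.31275 (2026).

\bibitem{lv2021}
P.~Laitila, K.~Virtanen, Technical properties of Ranked Nodes Method, arXiv:2107.12747 (2021).

\bibitem{lovasz}
L.~Lov\'asz, Hit-and-run mixes fast, Mathematical Programming 86 (1999) 443--461.

\bibitem{ls}
L.~Lov\'asz, M.~Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures \& Algorithms 4~(4) (1993) 359--412.

\bibitem{fg}
M.~Fradelizi, O.~Gu\'edon, The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem, Discrete \& Computational Geometry 31 (2004) 327--335.

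\bibitem{sampford}
M.~R. Sampford, Some inequalities on Mill's ratio and related functions, Annals of Mathematical Statistics 24~(1) (1953) 130--132.

\bibitem{pw}
Y.~Polyanskiy, Y.~Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244 (2020).

\end{thebibliography}
\end{document}
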